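# Entropic GANs meet Cramér–Rao: Efficient Estimation in Regression without Correspondence

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression without correspondence, inputs and outputs arrive as two unordered files. The likelihood is then a sum over all matchings between the files, and the estimators in use replace it by a surrogate. To our knowledge, neither the smallest attainable asymptotic variance nor an estimator that attains it has been known, even for shuffled linear regression with Gaussian noise. We determine both, for smooth parametric models and for every amount of overlap between the files. We start from the fact that the entropic GAN objective is a variational bound on a likelihood, with the coupling as the encoder. We prove that for shuffled data this objective agrees locally with the exact negative log-likelihood, so its minimizer is efficient. For partly overlapping or disjoint files, efficiency is restored by replacing the marginal constraint with a penalty of explicit weight. The VAE objective is the efficient choice when exactly half of the outputs have their inputs on file. On shuffled data, its variance can exceed the optimum by an arbitrarily large factor.

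## 1 Introduction

Supervised learning normally assumes that each output is stored with its input. This link is lost in record linkage, in point-set registration (Gold et al., 1998), and when indistinguishable particles are observed at successive times (Chertkov et al., 2010). The problem is called *shuffled regression* when both files describe the same individuals (Hsu et al., 2017; Pananjady et al., 2018). It is called *unlinked regression* when they describe different individuals (Azadkia & Balabdaoui, 2024).

At a fixed noise level the matching cannot be recovered, and least squares over matchings is inconsistent (Abid et al., 2017). The parameter can still be estimated by moments, by deconvolution or by a mixture pseudo-likelihood. This leaves a basic question open: *how much information do the two files contain, and which estimator extracts all of it?* Classical efficiency theory does not answer it, because overlapping files are dependent through a hidden matching. For shuffled data the likelihood is a matrix permanent.

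We answer this question using an idea of Balaji, Hassani, Chellappa and Feizi (2019). They read the loss of an entropic GAN as the negative log-density of a decoder, and its coupling as an encoder. The entropic transport cost then becomes a variational bound of the kind used in VAEs.

We first describe the results informally. Let $p_\theta(y|x)$ be the regression model, and let $\mu_m$ and $\nu_n$ be the empirical distributions of the $m$ inputs and the $n$ outputs. For $\gamma\in(0,\infty]$, define

$$
L_\gamma(\theta)=\min_{\pi:\ \pi_Y=\nu_n}\ \underbrace{\mathbb E_\pi[-\log p_\theta(Y|X)]}_{\text{reconstruction}}+\underbrace{\mathrm{KL}(\pi\,\|\,\pi_X\otimes\nu_n)}_{\text{entropic term}}+\gamma\,\underbrace{\mathrm{KL}(\pi_X\,\|\,\mu_m)}_{\text{marginal mismatch}}. \tag{1.1}
$$

Here $\pi$ is a joint distribution on the two files, with marginals $\pi_X$ and $\pi_Y$. The choice $\gamma=1$ gives the VAE objective with an unrestricted encoder. The choice $\gamma=\infty$ means the constraint $\pi_X=\mu_m$, and gives the entropic GAN. We show that the efficient weight is

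$$
\gamma^*=\frac{\mathbb P(\text{an individual is in the input file})}{\mathbb P(\text{an individual is in exactly one file})}. \tag{1.2}
$$

Our **contributions** are the following.

- We prove that the two-file experiment is locally asymptotically normal, and we compute its efficient information. This gives a lower bound for all estimators (Theorem 1).
- We find the limit law of the minimizer of $L_\gamma$ for every $\gamma$ (Theorem 2). The weight $\gamma^*$ attains the lower bound. Outside an explicit exceptional case, no other weight does (Corollary 1).
- We show that the entropic GAN objective reproduces local log-ratios of the permanent up to $o_P(1)$. This also gives efficient estimation of Markov dynamics from unlabeled snapshots (Corollary 2).

### 1.1 Related Work

Inference from broken samples goes back at least to DeGroot & Goel (1980), who study a parameter that leaves both marginals unchanged. We study parameters that change the law of the outputs. For these, Abid et al. (2017) use moments, and Azadkia & Balabdaoui (2024) prove asymptotic normality of a deconvolution estimator for unlinked data. Myronenko & Song (2010) and Slawski et al. (2021) use mixture pseudo-likelihoods. Two special cases of the efficiency question are classical. On finite state spaces the data reduce to count vectors (Lawless & McLeish, 1984). Disjoint files are independent samples, to which standard semiparametric theory applies (Bickel et al., 1993).

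The objectives in (1.1) are not new. Entropic matching was applied to unknown correspondences by Gold et al. (1998), and by Xie et al. (2021), who also relax the marginals. The decomposition of the VAE bound is due to Hoffman & Johnson (2016), and Zhao et al. (2019) reweight its terms. Rigollet & Weed (2018), Mena et al. (2020) and Mena (2026) compare entropic transport with the likelihood of i.i.d. mixture data. Our contribution is to identify the experiment for which each objective is efficient.

The closest technical work is that of Harchaoui et al. (2024). They expand averages over Gibbs-weighted matchings, and their first-order term is the additive projection that appears here for shuffled data; see also Bickel et al. (1991). We need the whole conditional law of a linear statistic, for arbitrary overlap. The Sinkhorn bounds on permanents of Anari et al. (2021) have a logarithmic error that does not vanish, so they do not determine an asymptotic variance. Goldfeld et al. (2022) prove efficiency for a different target, the entropic transport map.

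Our proofs borrow the generator approach to Stein's method (Barbour, 1990), pairwise resampling in the style of Kac (1956), and the use of strong concavity in $L^2$ by Rigollet & Stromme (2025). Asymptotic normality under loss of information was studied in general by Le Cam & Yang (1988).

## 2 An Information Bound for Unmatched Data

Let $(X_i,Y_i)$, $i\le N$, be i.i.d. pairs in standard Borel spaces. The law $\mu$ of $X$ is unknown. Given $X=x$, the output has density $p_\theta(y|x)$ with respect to a $\sigma$-finite measure $dy$, where $\theta\in\Theta\subset\mathbb R^d$. Throughout, $p_\theta>0$ and the true value $\theta_0$ is interior to $\Theta$.

Each individual has flags $(\xi_i,\eta_i)\in\{0,1\}^2$. The flags are i.i.d., are independent of the pairs, and have a known law. We observe only the two files

$$
\sum_i\xi_i\,\delta_{X_i}=m\mu_m,\qquad \sum_i\eta_i\,\delta_{Y_i}=n\nu_n .
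$$

Put $\rho_x=\mathbb E\xi>0$, $\rho_y=\mathbb E\eta>0$, $\rho_{xy}=\mathbb E\xi\eta$, and

$$
\kappa^*=\frac{2\rho_{xy}-\rho_y}{\rho_x}=1-\frac1{\gamma^*}\ \le 1 .
$$

Shuffled regression is the case $\xi=\eta=1$, and has $\kappa^*=1$. Unlinked regression is the case $\xi+\eta=1$, and has $\kappa^*<0$.

We write $P[w]$ for the integral of $w$ against a measure $P$. Let $q_\theta(y)=\mu[p_\theta(y|\cdot)]$, $q=q_{\theta_0}$ and $\nu=q\,dy$. On centered square-integrable functions, define

$$
Kg(x)=\mathbb E[g(Y)|X=x],\qquad K^*\varphi(y)=\mathbb E[\varphi(X)|Y=y],\qquad A=K^*K .
$$

The operator $A$ is self-adjoint and $0\le A\le1$.

**Assumption A.** The map $\theta\mapsto\sqrt{p_\theta}$ is differentiable at $\theta_0$ in $L^2(\mu\otimes dy)$, with derivative $\frac12 s\sqrt{p_{\theta_0}}$. If $\kappa^*=1$, then also $\|A\|<1$; that is, the maximal correlation of $X$ and $Y$ is below one.

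The score $s$ satisfies $\mathbb E[s|X]=0$. Define

$$
b(y)=\mathbb E[s|Y=y],\qquad g_\kappa=(1-\kappa A)^{-1}b,\qquad J_\kappa=\nu[g_\kappa b^\top]. \tag{2.1}
$$

For a centered function $v$ of $W=(X,Y,\xi,\eta)$, let $S_N(v)=N^{-1/2}\sum_i v(W_i)$. With $g=g_{\kappa^*}$, set

$$
\tilde s=\eta\,g(Y)-\frac{\rho_y}{\rho_x}\,\xi\,Kg(X),\qquad u=\frac{\rho_{xy}-\rho_y}{\rho_x}\,Kg .
$$

Note that $S_N(\tilde s)$ is a function of the files. Let $\mathsf P_{N,h}$ be the law of the files when the parameter is $\theta_0+h/\sqrt N$ and the input law is proportional to $(1+\tanh(h^\top u/\sqrt N))\,\mu$.

**Theorem 1.** *Under Assumption A, for every $h\in\mathbb R^d$,*

$$
\log\frac{d\mathsf P_{N,h}}{d\mathsf P_{N,0}}=h^\top S_N(\tilde s)-\frac{\rho_y}2\,h^\top J_{\kappa^*}h+o_P(1),\qquad S_N(\tilde s)\Rightarrow\mathcal N(0,\rho_yJ_{\kappa^*}). \tag{2.2}
$$

*If $J_{\kappa^*}$ is invertible, then for every sequence of estimators $T_N$ and every symmetric, quasi-convex, continuous loss $w\ge0$,*

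$$
\sup_{H\text{ finite}}\ \liminf_{N\to\infty}\ \max_{h\in H}\ \mathbb E_{N,h}\,w\Big(\sqrt{\rho_yN}\,\big(T_N-\theta_0-h/\sqrt N\big)\Big)\ \ge\ \mathbb E\,w\big(\mathcal N(0,J_{\kappa^*}^{-1})\big). \tag{2.3}
$$

The proof is in Appendix A. For shuffled data $u=0$, so the bound holds even when $\mu$ is known.

To analyze the estimator we need more regularity.

**Assumption B.** The set $\Theta$ is compact and convex, and $\theta\mapsto p_\theta(y|x)$ is $C^3$. There is a function $M(y)\ge1$, with $\sup_\theta\int M^rq_\theta\,dy<\infty$ for all $r$, such that for all $\theta,x,x',y$,

$$
p_\theta(y|x)\le M(y)\,p_\theta(y|x'),\qquad \|\nabla_\theta^j\log p_\theta(y|x)\|\le M(y)\quad(j=1,2,3).
$$

Moreover, the law $q_\theta\,dy$ differs from $\nu$ for $\theta\neq\theta_0$, and $\nu[bb^\top]$ is invertible.

Assumption B implies Assumption A, and makes $J_\kappa$ invertible for all $\kappa\le1$ (Appendix B.1). The envelope $M$ exists for Gaussian regression whose mean has bounded values and bounded $\theta$-derivatives up to order three. The noise variance may be unknown within a compact subset of $(0,\infty)$. In particular, the envelope exists for linear regression with bounded inputs.

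**Theorem 2.** *Let Assumption B hold. Fix $\gamma\in(0,\infty]$, put $\kappa=1-1/\gamma$, and let $\Delta_\kappa=\nu_n[g_\kappa]-\mu_m[Kg_\kappa]$. Then, uniformly in $\theta$,*

$$
\nabla L_\gamma(\theta)=-\Delta_\kappa+J_\kappa(\theta-\theta_0)+O_P\big(N^{-1}+|\theta-\theta_0|^2\big). \tag{2.4}
$$

*Every measurable minimizer $\hat\theta_\gamma$ of $L_\gamma$ over $\Theta$ satisfies $\hat\theta_\gamma-\theta_0=J_\kappa^{-1}\Delta_\kappa+O_P(1/N)$, and*

$$
\sqrt n(\hat\theta_\gamma-\theta_0)\Rightarrow\mathcal N(0,V_\kappa),\qquad V_\kappa=J_\kappa^{-1}\,\nu\big[g_\kappa\,((1-\kappa^*A)g_\kappa)^\top\big]\,J_\kappa^{-1}. \tag{2.5}
$$

The proof is in Appendix B. The two theorems give the following corollaries, which are proved in Appendix C.

**Corollary 1.** *Let Assumption B hold.*

1. *The estimator $\hat\theta_{\gamma^*}$ is regular and efficient: $V_{\kappa^*}=J_{\kappa^*}^{-1}$.*
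2. *The statistic $2n\{L_{\gamma^*}(\theta_0)-\min_\theta L_{\gamma^*}(\theta)\}$ converges in law to $\chi^2_d$.*
3. *For $\gamma\ne\gamma^*$, the estimator $\hat\theta_\gamma$ is efficient if and only if $A$ maps the span of the coordinates of $b$ into itself.*

**Corollary 2.** *For shuffled data under Assumption B, and for $\theta=\theta_0+h/\sqrt N$,*

$$
\underbrace{\log\frac{\operatorname{per}\big(p_\theta(Y_j|X_i)\big)_{ij}}{\operatorname{per}\big(p_{\theta_0}(Y_j|X_i)\big)_{ij}}}_{\text{exact log-likelihood ratio}}=-N\underbrace{\{L_\infty(\theta)-L_\infty(\theta_0)\}}_{\text{entropic GAN objective}}+o_P(1). \tag{2.6}
$$

*Suppose further that $N$ independent copies of a Markov chain are observed as unordered snapshots at times $0,\dots,T$. Let the initial law be free of $\theta$, and let each transition satisfy Assumption B. Then the minimizer of the sum of the $T$ entropic GAN objectives is efficient. The information per trajectory is the sum of the $T$ matrices $J_1$.*

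## 3 The Optimal Encoder

We record two facts about (1.1). The first is the variational bound of Balaji et al. (2019), written for an arbitrary prior.

**Lemma 1.** *If $\pi$ has marginals $\alpha$ and $\nu_n$, then*

$$
\mathbb E_\pi[-\log p_\theta(Y|X)]+\mathrm{KL}(\pi\,\|\,\alpha\otimes\nu_n)\ \ge\ -\nu_n\big[\log\alpha[p_\theta]\big].
$$

*Proof.* By Bayes' rule, the difference of the two sides is the $\nu_n$-average of the KL divergence from $\pi(\cdot|y)$ to the posterior under the prior $\alpha$. ∎

For finite $\gamma$, the last two terms of (1.1) equal

$$
\mathrm{KL}(\pi\,\|\,\mu_m\otimes\nu_n)+(\gamma-1)\,\mathrm{KL}(\pi_X\|\mu_m). \tag{3.1}
$$

In particular, $L_1(\theta)=-\nu_n[\log\mu_m[p_\theta]]$, which is the mixture pseudo-likelihood criterion. Put $k_\theta(x,y)=p_\theta(y|x)/q_\theta(y)$.

**Lemma 2.** *Problem (1.1) has a unique solution $\pi_\theta$. For some function $f$, its density with respect to $\mu_m\otimes\nu_n$ is*

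$$
\frac{e^{f(x)}k_\theta(x,y)}{Q(y)},\qquad Q(y)=\mu_m[e^fk_\theta(\cdot,y)] .
$$

*The density $a=d\pi_X/d\mu_m$ satisfies*

$$
(1-\kappa)f+\kappa\log a=\text{constant}. \tag{3.2}
$$

*Under Assumption B, $\nabla L_\gamma(\theta)=-\pi_\theta[s_\theta]$, where $s_\theta=\nabla_\theta\log p_\theta$.*

*Proof.* For $\gamma=\infty$ the first claim is Sinkhorn's theorem, and (3.2) holds because $a=1$.

For $1\le\gamma<\infty$, (3.1) is a positive multiple of $\mathrm{KL}(\pi\|\mu_m\otimes\nu_n)$ plus a convex function. The same holds for $\gamma<1$, because (3.1) also equals $\gamma\,\mathrm{KL}(\pi\|\mu_m\otimes\nu_n)+(1-\gamma)\mathrm{KL}(\pi\|\pi_X\otimes\nu_n)$. So the minimizer is unique. It is positive, since $z\log z$ has slope $-\infty$ at zero.

The first-order conditions give the stated form with $f=(1-\gamma)\log a+\text{constant}$, which is (3.2). The gradient formula is Danskin's theorem. ∎

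Since $a=e^f\nu_n[k_\theta/Q]$, equation (3.2) can be written as

$$
f=-\kappa\log\nu_n[k_\theta/Q]+\text{constant}. \tag{3.3}
$$

This is Sinkhorn's fixed-point equation for $\kappa=1$, and its unbalanced version (Chizat et al., 2018) for $0<\kappa<1$. Each evaluation of $L_\gamma$ is thus a convex program, and no permanent is computed.

## 4 Examples

### 4.1 The Price of Unmatched Records

Let $X$ and $Z$ be independent standard normals, and let $Y=\theta X+\sigma Z$ with $\theta>0$ and $\sigma$ known. Assumption A holds. With $v=\theta^2+\sigma^2$, we have $b(y)=\theta(y^2/v-1)/v$. This is an eigenfunction of $A$ with eigenvalue $\theta^4/v^2$. Hence

$$
J_{\kappa^*}=\frac{2\theta^2}{(\theta^2+\sigma^2)^2-\kappa^*\theta^4}.
$$

Matched pairs carry information $1/\sigma^2$. For shuffled data, $\sigma^2J_1\to1$ as $\sigma\to0$. If a positive fraction of the records has no partner, then $\kappa^*<1$ and the information stays bounded as $\sigma\to0$.

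### 4.2 The VAE Objective Can Be Arbitrarily Inefficient

Let $X$ be uniform on $[0,1]$ and let $Y=\theta+X+\sigma Z$, with $\theta_0=0$ and shuffled data. Assumption B holds. For $g(y)=(y-\frac12)/\sigma^2$ we have $s=g(Y)-Kg(X)$. So $g=g_1$ and $J_1=1/\sigma^2$. The entropic GAN therefore has asymptotic variance $\sigma^2$, the same as with matched pairs.

By (2.5), the VAE has asymptotic variance $V_0=\mathbb E\operatorname{Var}(b(Y)|X)/\nu[b^2]^2$, where $b=-q'/q$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

For $\sigma\le1$ and $y\le\frac12$, we have $q(y)\ge\frac12\Phi(y/\sigma)$ and $|q'(y)|\le\phi(y/\sigma)/\sigma$. By symmetry about $\frac12$, this gives $\nu[b^2]\le C/\sigma$. As $\sigma\to0$, the function $\sigma b(\sigma t)$ converges to the nonconstant function $-\phi(t)/\Phi(t)$. Fatou's lemma on the region $X\le\sigma$ gives $\mathbb E\operatorname{Var}(b(Y)|X)\ge c/\sigma$ for small $\sigma$.

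Thus $V_0\ge c'\sigma$, which exceeds the optimum by a factor of order at least $1/\sigma$.

## 5 Conclusion

We have determined the efficient information for regression without correspondence, and shown that an entropic transport objective attains it. The entropic GAN and the VAE are two members of one family, and the overlap between the files selects the efficient member.

The results are asymptotic, for a fixed model. The lower bound allows unbounded inputs, but Assumption B excludes Gaussian linear regression with unbounded inputs, and we have not proved attainment there. The objective can also be nonconvex in $\theta$, and we make no claim about the cost of minimizing it when $d$ grows.

# Appendix

## A Proof of Theorem 1

Let $\mathcal F_N$ be the $\sigma$-field generated by the files of individuals $1,\dots,N$. Inner products and norms in this appendix are those of $L^2(P)$, where $P$ is the law of $W$. We call a function *additive* if it has the form $\xi\varphi(X)+\eta\psi(Y)+c(\xi,\eta)$.

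### A.1 A Conditional Central Limit Theorem

**Lemma 3.** *Let $r\in L^2(P)$ be orthogonal to all additive functions with bounded $\varphi$ and $\psi$. Then, for every bounded continuous $F$,*

$$
\mathbb E[F(S_N(r))\,|\,\mathcal F_N]\to\mathbb EF\big(\mathcal N(0,\|r\|^2)\big)\quad\text{in probability.}
$$

*Proof.* **Step 1: a pair operator.** For centered $v\in L^2(P)$, define

$$
R_v(W_1,W_2)=v(W_1)+v(W_2)-\mathbb E[v(W_1)+v(W_2)|\mathcal F_2],\qquad \mathcal Tv(w)=\mathbb ER_v(w,W_2).
$$

The kernel $R_v$ is symmetric and centered, and $\langle\mathcal Tv,v'\rangle=\frac12\mathbb E[R_vR_{v'}]$. So $\mathcal T$ is self-adjoint and $0\le\mathcal T\le1$.

**Step 2: $r$ is orthogonal to the kernel of $\mathcal T$.** Suppose $\mathcal Tv=0$. Then $v(W_1)+v(W_2)$ is almost surely a function of the files of these two individuals. Since $p_{\theta_0}>0$, this remains true under the equivalent law in which all inputs and outputs are independent, with laws $\mu$ and $\nu$.

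Under that law, each of the following operations preserves both the distribution and the files:

- resampling a coordinate whose flag is zero;
- exchanging $X_1$ and $X_2$ when $\xi_1=\xi_2=1$;
- exchanging $Y_1$ and $Y_2$ when $\eta_1=\eta_2=1$.

Each therefore preserves $v(W_1)+v(W_2)$ almost surely.

Write $v_{\xi\eta}$ for the restriction of $v$ to each flag pattern of positive probability. By the first operation, $v_{10}$ depends only on $x$, $v_{01}$ depends only on $y$, and $v_{00}$ is constant. If the pattern $11$ has probability zero, this already shows that $v$ is additive.

Otherwise, the second operation gives, almost everywhere,

$$
v_{11}(x,y)+v_{11}(x',y')=v_{11}(x',y)+v_{11}(x,y').
$$

Fixing a suitable $(x',y')$ by Fubini's theorem gives $v_{11}=\varphi(x)+\psi(y)$. Exchanges between the patterns $11$ and $10$ show that $v_{10}-\varphi$ is constant. In the same way, $v_{01}-\psi$ is constant. So $v$ is additive, although $\varphi$ and $\psi$ need not be square-integrable.

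Clip $\varphi$ and $\psi$ to $[-t,t]$. Clipping is odd and 1-Lipschitz, so it does not increase $|\varphi|$, $|\psi|$ or $|\varphi+\psi|$. By dominated convergence, $v$ is an $L^2$ limit of bounded additive functions. Hence $\langle r,v\rangle=0$.

By the spectral theorem, $r_t:=e^{-t\mathcal T}r$ tends to zero in $L^2$ as $t\to\infty$.

**Step 3: a conditional Stein identity.** Let $G_N$ be any $\mathcal F_N$-measurable complex variables with $|G_N|\le1$. We claim that, for each centered $v\in L^2(P)$,

$$
\mathbb E\Big[G_N\,e^{\mathrm iS_N(v)}\big(S_N(\mathcal Tv)-\mathrm i\langle v,\mathcal Tv\rangle\big)\Big]\to0. \tag{A.1}
$$

Put $R_{jl}=R_v(W_j,W_l)$ for $j<l$. Condition on the other individuals and on the two files formed by $j$ and $l$ alone. This determines $G_N$ and $S_N(v)-R_{jl}/\sqrt N$, while $R_{jl}$ has conditional mean zero. Summing over pairs gives

$$
\mathbb E\Big[G_N\,e^{\mathrm iS_N(v)}\,\frac1{(N-1)\sqrt N}\sum_{j<l}R_{jl}\,e^{-\mathrm iR_{jl}/\sqrt N}\Big]=0 .
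$$

Since $|e^{-\mathrm iz}-1+\mathrm iz|\le\min(2|z|,z^2)$, the normalized sum equals

$$
\frac1{(N-1)\sqrt N}\sum_{j<l}R_{jl}-\frac{\mathrm i}{N(N-1)}\sum_{j<l}R_{jl}^2
$$

up to an $L^1$ error of at most $\frac12\mathbb E[R_v^2\min(2,|R_v|/\sqrt N)]$, which tends to zero.

By Hoeffding's decomposition, the first term is $S_N(\mathcal Tv)$ plus an $L^2$ error $O(N^{-1/2})$. By the law of large numbers for U-statistics, the second tends in $L^1$ to $-\frac{\mathrm i}2\mathbb ER_v^2=-\mathrm i\langle v,\mathcal Tv\rangle$. This proves (A.1).

**Step 4: interpolation.** Let $H_N(t)=\mathbb E[G_N\exp(\mathrm iS_N(r_t)+\frac12\|r_t\|^2)]$. Then

$$
H_N'(t)=-\mathrm i\,e^{\|r_t\|^2/2}\,\mathbb E\Big[G_N\,e^{\mathrm iS_N(r_t)}\big(S_N(\mathcal Tr_t)-\mathrm i\langle r_t,\mathcal Tr_t\rangle\big)\Big].
$$

This derivative is uniformly bounded, and it tends to zero for each $t$ by (A.1). So $H_N(0)-H_N(t)\to0$ for each $t$. Also,

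$$
|H_N(t)-\mathbb EG_N|\le e^{\|r_t\|^2/2}(1+\|r_t\|)-1,
$$

which tends to zero as $t\to\infty$, uniformly in $N$. Therefore

$$
\mathbb E\big[G_N\big(e^{\mathrm iS_N(r)}-e^{-\|r\|^2/2}\big)\big]\to0 .
$$

The same holds for every real multiple of $r$. By Lévy's theorem, $S_N(r)$ converges to $\mathcal N(0,\|r\|^2)$ conditionally on any events of $\mathcal F_N$ whose probabilities stay bounded away from zero, along any subsequence. Consider the events on which $\mathbb E[F(S_N(r))|\mathcal F_N]$ exceeds the claimed limit by $\epsilon$, and those on which it falls short by $\epsilon$. Their probabilities must therefore tend to zero. ∎

### A.2 The Likelihood Ratio

We first show that $s+u-\tilde s$ is orthogonal to all additive functions with square-integrable $\varphi$ and $\psi$. It is centered given the flags, so it is orthogonal to $c(\xi,\eta)$. Next, with $g=g_{\kappa^*}$,

$$
\mathbb E[\xi(s+u-\tilde s)|X]=\rho_xu-\rho_{xy}Kg+\rho_yKg=0,
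$$

$$
\mathbb E[\eta(s+u-\tilde s)|Y]=\rho_y\Big(b+K^*u-g+\frac{\rho_{xy}}{\rho_x}Ag\Big)=\rho_y\,(b-g+\kappa^*Ag)=0 .
$$

So Lemma 3 applies to $r=h^\top(s+u-\tilde s)$, and $r$ is orthogonal to $\tilde s$.

For any centered square-integrable vector function $g$, expanding the square gives

$$
\operatorname{Cov}\Big(\eta g(Y)-\frac{\rho_y}{\rho_x}\xi Kg(X)\Big)=\rho_y\,\nu\big[g\,((1-\kappa^*A)g)^\top\big]. \tag{A.2}
$$

In particular $\operatorname{Cov}(\tilde s)=\rho_yJ_{\kappa^*}$, which gives the limit law of $S_N(\tilde s)$.

The model for the complete data $W$ is differentiable in quadratic mean, with score $s+u$. By Theorem 7.2 of van der Vaart (1998) and the orthogonality above, its likelihood ratio is

$$
\Lambda_N=U_NV_N\,e^{o_P(1)},\qquad U_N=e^{h^\top S_N(\tilde s)-\|h^\top\tilde s\|^2/2},\qquad V_N=e^{S_N(r)-\|r\|^2/2}.
$$

The pair $(U_N,V_N)$ converges in law to independent lognormal variables of mean one. Since $\mathbb E\Lambda_N=1$, the sequence $\Lambda_N$ is uniformly integrable. Hence

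$$
\lim_{C\to\infty}\limsup_{N\to\infty}\ \mathbb E\big|\Lambda_N-(U_N\wedge C)(V_N\wedge C)\big|=0 .
$$

The variable $U_N$ is $\mathcal F_N$-measurable. By Lemma 3, $\mathbb E[V_N\wedge C|\mathcal F_N]$ converges in probability to a constant, and this constant tends to one as $C\to\infty$. Therefore

$$
\frac{d\mathsf P_{N,h}}{d\mathsf P_{N,0}}=\mathbb E[\Lambda_N|\mathcal F_N]=U_N+o_P(1).
$$

Since $\log U_N$ is tight, (2.2) follows. The Hájek–Le Cam minimax theorem states that (2.3) holds for any sequence of experiments satisfying (2.2) (van der Vaart & Wellner, 1996, Theorem 3.11.5). ∎

## B Proof of Theorem 2

### B.1 Preliminaries

Write $\delta=\theta-\theta_0$, $t=N^{-1/2}+|\delta|$, $k=k_{\theta_0}$ and $g=g_\kappa$. In this appendix $\|\cdot\|$ is the norm of $L^2(\mu_m)$. The symbols $\lesssim$ and $O(\cdot)$ hide factors that are $O_P(1)$ uniformly in $\theta$, $x$ and $y$. The letter $C$ denotes changing constants. A function $w(x,y)$ is *tame* if $|w|\le CM(y)^C$.

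Assumption B has the following consequences.

- We have $1/M\le k_\theta\le M$, $\mu[k_\theta]=1$ and $\nu[k]=1$. The law of $(X,Y)$ is $k\cdot(\mu\otimes\nu)$.
- The first two derivatives of $k_\theta$ are tame uniformly in $\theta$, and $\nabla k_{\theta_0}=k(s-b)$.
- The second derivatives of $\sqrt{p_\theta}$ are bounded in $L^2(\mu\otimes dy)$, and the first three derivatives of $p_\theta$ are bounded in $L^1(\mu\otimes dy)$. Taylor's formula then gives differentiability in quadratic mean and $\mathbb E[\nabla s_{\theta_0}]=-\mathbb E[ss^\top]$.
- Since $k\ge1/M$, we have $\operatorname{Var}(\varphi(X)|Y)\ge\operatorname{Var}(\varphi(X))/M(Y)$. So the operator norm of $A$ is at most $1-\nu[1/M]<1$. Hence Assumption A holds and $J_\kappa$ is positive definite.
- The function $Kg=\nu[kg]$ is bounded, by Cauchy–Schwarz. Hence $g=b+\kappa K^*Kg$ is tame.

**Lemma 4.** *For each tame $w$, the following three quantities are $O_P(1/N)$:*

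$$
\nu_n\big[((\mu_m-\mu)[w])^2\big],\qquad \mu_m\big[((\nu_n-\nu)[w])^2\big],\qquad \big((\mu_m-\mu)\otimes(\nu_n-\nu)\big)[w].
$$

*Proof.* Condition on the flags. With probability tending to one, $m$ and $n$ are of order $N$.

Given $W_j$, the terms $i\ne j$ of $(\mu_m-\mu)[w(\cdot,Y_j)]$ are independent and centered, so their sum has second moment of order $1/N$. The term $i=j$ has second moment of order $1/N^2$. This proves the first bound, and the second is proved in the same way.

For the third bound, center $w$ in both variables. The diagonal terms $w(X_i,Y_i)$ have total expected absolute value of order $N$. Two off-diagonal terms are uncorrelated unless they involve the same two individuals, so their sum has second moment of order $N^2$. Divide by $mn$. ∎

In particular, $(\mu_m\otimes\nu_n)[w]=(\mu\otimes\nu)[w]+O_P(N^{-1/2})$.

### B.2 The Encoder Is Close to the Posterior

Let $\pi,f,Q,a$ be as in Lemma 2, with the normalization $\mu_m[f]=0$.

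**Lemma 5.** *We have $|f|+|\log a|\lesssim1$ and $\|f\|+\|a-1\|\lesssim t$.*

*Proof.* The function $Q/\mu_m[e^f]$ lies between $1/M$ and $M$. So the oscillation of $x\mapsto\log\nu_n[k_\theta/Q]$ is at most $2\log\nu_n[M^2]$. The first claim follows from (3.3), the formula $a=e^f\nu_n[k_\theta/Q]$, and $\mu_m[a]=1$.

Let $\pi^\circ$ be the posterior coupling. Its density is $k_\theta/Q^\circ$, where $Q^\circ=\mu_m[k_\theta]$. Its input marginal has density $a^\circ=\nu_n[k_\theta/Q^\circ]$, and $|\log a^\circ|\lesssim1$. We have

$$
|Q^\circ-1|\le|(\mu_m-\mu)[k]|+CM^C|\delta|,\qquad a^\circ-1=(\nu_n-\nu)[k]+\nu_n[k_\theta/Q^\circ-k].
$$

Lemma 4 therefore gives $\|a^\circ-1\|\lesssim t$.

The two couplings have the same output marginal, so

$$
\Sigma:=\mathrm{KL}(\pi\|\pi^\circ)+\mathrm{KL}(\pi^\circ\|\pi)=\mu_m[f(a-a^\circ)]=\nu_n\Big[\int_0^1\operatorname{Var}_{\tau,y}(f)\,d\tau\Big].
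$$

Here the variance is under the law proportional to $e^{\tau f}k_\theta(\cdot,y)\mu_m$. Its density with respect to $\mu_m$ is $\gtrsim M(y)^{-2}$. Hence $\|f\|^2\lesssim\Sigma$. By data processing,

$$
\|a-a^\circ\|^2\ \lesssim\ \Sigma_X:=\mu_m\big[(a-a^\circ)\log(a/a^\circ)\big]\ \le\ \Sigma .
$$

*Case $\gamma\ge1$.* Either $a=1$ or $f=(1-\gamma)\log a+\text{constant}$. In both situations $\mu_m[f(a-1)]\le0$. So $\Sigma\le\mu_m[f(1-a^\circ)]\lesssim t\|f\|$. This gives $\|f\|\lesssim t$, and then $\|a-a^\circ\|\lesssim t$.

*Case $\gamma<1$.* Substituting $f=(1-\gamma)\log a+\text{constant}$ gives

$$
\Sigma_X\le\Sigma=(1-\gamma)\big(\Sigma_X+\mu_m[(a-a^\circ)\log a^\circ]\big).
$$

So $\gamma\Sigma_X\lesssim t\|a-a^\circ\|$. This gives $\|a-a^\circ\|\lesssim t$, and then $\|f\|\le\|\log a\|\lesssim t$. ∎

For tame $w$, put $E_w(y)=\mu_m[we^fk_\theta]-\mu[wk]$. Lemma 5 gives $E_w=(\mu_m-\mu)[wk]+O(M^Ct)$. By Lemma 4, for every fixed exponent $C$,

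$$
\nu_n[M^C|E_w|^2]\lesssim t^2. \tag{B.1}
$$

Note that $Q-1=E_1$ and $1/Q\lesssim M$. It follows that

$$
\pi[w]=\nu_n\big[(\mu[wk]+E_w)/Q\big]=\mathbb E\,w(X,Y)+O(t). \tag{B.2}
$$

### B.3 The Gradient

Define the tame function $r(x,y)=s(x,y)-g(y)+\kappa Kg(x)$. By (2.1) and $\mathbb E[s|X]=0$,

$$
\mu[rk]=0,\qquad \nu[rk]=-(1-\kappa)Kg,\qquad \mathbb E[r(s-b)^\top]=\mathbb E[ss^\top]-J_\kappa. \tag{B.3}
$$

The marginals of $\pi$ are $a\mu_m$ and $\nu_n$. Taylor's formula for $s_\theta$, together with (B.2), gives

$$
\pi[s_\theta]=\nu_n[g]-\kappa\,\mu_m[aKg]+\pi[r]-\mathbb E[ss^\top]\delta+O(t^2). \tag{B.4}
$$

We now expand $\pi[r]$. The first identity in (B.3) gives $\pi[r]=\nu_n[E_r/Q]$. By (B.1) and Cauchy–Schwarz, this equals $\nu_n[E_r]+O(t^2)$. Moreover,

$$
e^fk_\theta=k\big(1+f+(s-b)^\top\delta\big)+O\big(M^C(f^2+|\delta|^2)\big).
$$

Hence

$$
\pi[r]=(\mu_m\otimes\nu_n)\big[rk\,(1+f+(s-b)^\top\delta)\big]+O(t^2).
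$$

We evaluate the three terms using (B.3) and Lemma 4.

- Since $\mu[rk]=0$, the third bound of the lemma gives $(\mu_m\otimes\nu_n)[rk]=-(1-\kappa)\mu_m[Kg]+O(t^2)$.
- The second bound and $\|f\|\lesssim t$ give $(\mu_m\otimes\nu_n)[rkf]=-(1-\kappa)\mu_m[fKg]+O(t^2)$.
- The remaining term is $(\mathbb E[ss^\top]-J_\kappa)\delta+O(t^2)$.

Substituting into (B.4),

$$
\pi[s_\theta]=\Delta_\kappa-J_\kappa\delta-\mu_m\big[\{\kappa(a-1)+(1-\kappa)f\}\,Kg\big]+O(t^2).
$$

By (3.2), the expression in braces is a constant plus $O((a-1)^2)$. Its $\mu_m$-mean is zero, so the constant is $O(t^2)$. Since $Kg$ is bounded, the whole term is $O(t^2)$. With $\nabla L_\gamma=-\pi[s_\theta]$, this proves (2.4).

### B.4 Consistency

Put $\bar L(\theta)=L_\gamma(\theta)+\nu_n[\log q]$. By (3.1) and Lemma 2,

$$
\bar L(\theta_0)=\mu_m[af]-\nu_n[\log Q]+(\gamma-1)\mu_m[a\log a],
$$

where the last term is absent for $\gamma=\infty$. Lemma 5 and (B.1) give $\bar L(\theta_0)=o_P(1)$.

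Now fix $\theta\ne\theta_0$. Let $\alpha=a\mu_m$, $\tau=\mu_m[|a-1|]$ and $B(\alpha)=-\nu_n[\log(\alpha[p_\theta]/q)]$. Lemma 1 and Pinsker's inequality give

$$
\bar L(\theta)\ge B(\alpha)+\tfrac12(\gamma\wedge1)\tau^2 .
$$

We bound $B(\alpha)$ in two ways.

First, let $w=p_\theta/q$, so that $\nu[w]=1$ for each $x$. Since $-\log z\ge1-z$,

$$
B(\alpha)\ge-(\max a)\,\mu_m\big[|(\nu_n-\nu)[w]|\big]=-o_P(1).
$$

To justify the last step, treat the terms $w(X_i,Y_j)$ with $j\ne i$ by the $L^1$ law of large numbers given $X_i$, followed by dominated convergence. The terms with $j=i$ contribute at most $m^{-1}\max_jM(Y_j)\,\nu_n[q_\theta/q]=o_P(1)$.

Second, $\alpha[k_\theta]/\mu_m[k_\theta]\le1+M^2\tau$. So $B(\alpha)\ge B(\mu_m)-\tau\nu_n[M^2]$. By Lemma 4 and the law of large numbers,

$$
B(\mu_m)=-\nu_n[\log(q_\theta/q)]-\nu_n\big[\log\mu_m[k_\theta]\big]\ \to\ D_\theta:=\mathrm{KL}(q\|q_\theta)>0
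$$

in probability.

Let $c=1+\nu[M^2]$. Use the second bound when $\tau\le D_\theta/(2c)$, and the first bound otherwise. This gives

$$
\bar L(\theta)\ge\min\Big\{\frac{D_\theta}2,\ \frac{(\gamma\wedge1)D_\theta^2}{8c^2}\Big\}-o_P(1). \tag{B.5}
$$

The function $D_\theta$ is continuous, and $\bar L$ is Lipschitz with constant $\nu_n[M]=O_P(1)$. A finite net therefore makes (B.5) uniform over $\Theta$. Since $\bar L(\hat\theta_\gamma)\le\bar L(\theta_0)=o_P(1)$, we conclude that $\hat\theta_\gamma\to\theta_0$ in probability.

### B.5 The Limit Law

With probability tending to one, $\hat\theta_\gamma$ is interior, so the gradient vanishes there. By (2.4),

$$
J_\kappa(\hat\theta_\gamma-\theta_0)=\Delta_\kappa+O_P\big(N^{-1}+|\hat\theta_\gamma-\theta_0|^2\big).
$$

Since $m/N\to\rho_x$ and $n/N\to\rho_y$,

$$
\rho_y\sqrt N\,\Delta_\kappa=S_N\Big(\eta g-\frac{\rho_y}{\rho_x}\xi Kg\Big)+o_P(1). \tag{B.6}
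$$

Consistency now gives $\hat\theta_\gamma-\theta_0=O_P(N^{-1/2})$, and hence the remainder $O_P(1/N)$. The central limit theorem and (A.2) give (2.5). ∎

## C Proofs of the Corollaries

Integrating (2.4) gives, uniformly for bounded $h$,

$$
N\{L_\gamma(\theta_0+h/\sqrt N)-L_\gamma(\theta_0)\}=-\sqrt N\,h^\top\Delta_\kappa+\tfrac12h^\top J_\kappa h+o_P(1). \tag{C.1}
$$

**Corollary 1.** Setting $\kappa=\kappa^*$ in (2.5) gives $V_{\kappa^*}=J_{\kappa^*}^{-1}$. The summand in (B.6) is orthogonal to every square-integrable function of $X$, and its covariance with $s$ is $\rho_yJ_\kappa$. By Le Cam's third lemma, $\hat\theta_\gamma$ is therefore regular under all smooth local perturbations of $(\theta,\mu)$. This proves the first claim.

By (C.1), the statistic in the second claim equals $n\Delta_{\kappa^*}^\top J_{\kappa^*}^{-1}\Delta_{\kappa^*}+o_P(1)$. The claim follows because $\sqrt n\,\Delta_{\kappa^*}\Rightarrow\mathcal N(0,J_{\kappa^*})$.

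For the third claim, let $z=J_\kappa^{-1}g_\kappa-J_{\kappa^*}^{-1}g_{\kappa^*}$. Expanding and using (2.1),

$$
V_\kappa-J_{\kappa^*}^{-1}=\nu\big[z\,((1-\kappa^*A)z)^\top\big].
$$

So efficiency is equivalent to $z=0$. Let $\mathcal B$ be the span of the coordinates of $b$.

If $z=0$, the coordinates of $g_\kappa$ and those of $g_{\kappa^*}$ span the same $d$-dimensional space $\mathcal G$. Both $1-\kappa A$ and $1-\kappa^*A$ map $\mathcal G$ into $\mathcal B$. Since $\kappa\ne\kappa^*$, so do $A$ and the identity. Hence $\mathcal G=\mathcal B$ and $A\mathcal B\subset\mathcal B$.

Conversely, if $A\mathcal B\subset\mathcal B$, then the coordinates of $z$ lie in $\mathcal B$. Since $\nu[zb^\top]=0$, we get $z=0$. ∎

**Corollary 2.** For shuffled data $u=0$, so $d\mathsf P_{N,h}/d\mathsf P_{N,0}$ is the ratio of permanents in (2.6). Comparing (2.2) with (C.1) and (B.6) proves (2.6).

For a Markov chain $Z^0,\dots,Z^T$, the unordered snapshots also form a Markov chain. Their likelihood ratio is the product of $T$ ratios of permanents, and Theorem 1 applies to each factor. Write $g^{(j)}$, $K^{(j)}$ and $J_1^{(j)}$ for the quantities belonging to step $j$. The scores $g^{(j)}(Z^j)-K^{(j)}g^{(j)}(Z^{j-1})$ are martingale differences, so they are uncorrelated. Hence the experiment is locally asymptotically normal with information $J=\sum_jJ_1^{(j)}$.

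Summing the bounds of Appendix B.4 over the steps gives consistency of the minimizer. Summing (2.4) then shows that it is asymptotically linear, with influence function $J^{-1}$ times the total score. It is therefore efficient. ∎
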